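# On the Privacy-Utility Trade-off With a Few Bits of Access to the Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holding useful data $Y$ wants to disclose $U$ with large $I(Y;U)$, while the leakage $I(X;U)$ about private data $X$ is at most $\epsilon$. This trade-off has been studied when the agent sees all of $X$ and when it sees none of it. We ask what a few bits of $X$ are worth. The agent may put one question about $X$, chosen using $Y$ and a random seed, that has $m$ possible answers. For all finite alphabets, all $m\ge2$ and all $\epsilon\ge 0$, we show that a scalar quantization problem determines the optimal utility within an additive $O(\log\log|\mathcal X||\mathcal Y|)$.

For $n$ i.i.d. samples with $V=\mathbb E\,\mathrm{Var}(\log P_{Y|X}(Y|X)\,|\,Y)>0$ and fixed $m\ge2$, the optimal utility under perfect privacy is $nH(Y|X)-(1+o(1))\sqrt{nV\log^{(m-1)}n}$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Thus a single yes/no question attains the same rate as direct access, even when the utility without access is zero. We also find the sharp leading constant of the worst-case loss for every fixed $m\geq 2$. Finally, suppose that the agent and the holder of $X$ share a secret seed and exchange at least one but only $o(n)$ bits in total. For full-support i.i.d. sources, the perfect privacy rate is then an optimal transport cost, and one bit attains it.

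## I. Introduction

Privacy mechanisms in which mutual information measures both utility and leakage have been studied under several assumptions on what the mechanism observes [1]–[6].

In [2], the privacy funnel is formulated for a mechanism that observes only the useful data. In [3], its perfect privacy version is reduced to a linear program, whose value is zero when the columns of the leakage matrix $P_{X|Y}$ are linearly independent. In [4], mechanisms with different fixed observations of the data are compared. In [5], functional representations are used to obtain perfect privacy when the private data is observable. In [1], Zamani, Oechtering and Skoglund compare the optimal utility $g_\epsilon$ without access to the private data and the optimal utility $h_\epsilon$ with direct access. They bound both functions and show that, for $\epsilon<I(X;Y)$, the two agree exactly when both equal $H(Y|X)+\epsilon$. The lower bounds are refined in [6].

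Computing $h_0$ amounts to computing the excess functional information of [7], which is by now well understood. In [8], it is determined within one nat. In [9], the optimal constant term of the Strong Functional Representation Lemma is found. In [10] and [11], it is shown to grow as $\frac12\log n$ for non-singular memoryless sources. In [12], the sources for which it vanishes are characterized, and recognizing them is shown to be NP-complete.

The two scenarios of [1] can be very far apart. For $n$ uses of a binary symmetric channel, $g_0=0$, whereas $h_0$ grows linearly in $n$. Direct access also has a price, since the agent itself learns the private data. We therefore ask *how much of the private data the agent needs to learn*. We let a curator keep $X$ and answer questions about it. We are not aware of earlier results on this trade-off. All alphabets are finite, and the results fall into three parts.

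**Part I (*Privacy-utility trade-off with one question*):** For a question with $m\ge2$ answers and any leakage, we determine the optimal utility up to a term that is doubly logarithmic in the alphabet sizes. For non-singular i.i.d. sources, fixed $m$ and fixed total leakage, we obtain the exact second-order term. Each further answer applies one more logarithm to $n$, and a positive leakage is worth one answer.

**Part II (*Worst-case loss from limited access*):** Up to the same doubly logarithmic term, $m\geq2$ answers lose at most $c_mH(Y)$ against direct access. Here $c_2=1/e$, $c_3=1/(e^2-e)$, and in general $c_m$ is given by a renewal function. None of these constants can be lowered.

**Part III (*Privacy-utility trade-off with a short conversation*):** In the first two parts the question may be long. Here every bit in either direction is counted. For full-support i.i.d. sources and a shared secret seed, we find the perfect privacy rate with sublinear communication.

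The contributions are the following.

**(i)** We construct a mechanism in which a choice between two dummy outputs turns approximate privacy into exact privacy.

**(ii)** We prove a converse that turns any mechanism into a quantizer, with no increase in the number of answers or in the leakage budget.

**(iii)** We evaluate the resulting bounds for memoryless and worst-case sources, and we separate short answers from short conversations.

**Notation:** Logarithms are natural, $v^+=\max\{v,0\}$, $\log^{(0)}n=n$ and $\log^{(k)}n=\log\log^{(k-1)}n$. We write $W=P_{Y|X}$ and
$$s(x,y)=-\log W(y|x),\qquad s_0(y)=-\log P_Y(y),\qquad S=s(X,Y).$$
For a finite set $\Lambda\subset\mathbb R$, $\lfloor v\rfloor_\Lambda$ is the largest element of $\Lambda$ that does not exceed $v$, or $-\infty$ if there is none.

## II. System Model and Problem Formulation

All entries of $P_X$ and $P_Y$ are positive, and the disclosed random variable (RV) $U$ takes finitely many values. A *seed* $R$ is an RV independent of $(X,Y)$. The user sees $U$ but not $R$. The two functions studied in [1] are
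$$g_\epsilon(P_{XY})=\sup_{X-Y-U,\ I(X;U)\le\epsilon}I(Y;U),\qquad h_\epsilon(P_{XY})=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}I(Y;U).$$

### A. Privacy-utility trade-off with one question

An *$m$-answer mechanism* consists of a seed and two functions,
$$A=a(X,Y,R)\in\{1,\dots,m\},\qquad U=u(Y,R,A).$$
The agent sends the question $a(\cdot,Y,R)$ to the curator and receives the answer $A$. We define
$$h^m_\epsilon(P_{XY})=\sup\{I(Y;U):\ U\text{ comes from an }m\text{-answer mechanism},\ I(X;U)\le\epsilon\}.\tag{1}$$

**Remark 1.** Asking $k$ adaptive yes/no questions is the same as asking one question with $2^k$ answers. Since $I(X;A|Y,R)\le\log m$, the agent learns at most $\log m$ nats about $X$ beyond what $Y$ already reveals.

### B. Privacy-utility trade-off with a short conversation

Now the curator holds $X$, the agent holds $Y$, and both know $R$. They run a two-party protocol, with any number of rounds, that exchanges at most $k$ bits on every input. The agent discloses $U=u(Y,R,\Pi)$, where $\Pi$ is the transcript. We define
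$$\tilde h^k(P_{XY})=\sup\{I(Y;U):\ U\text{ comes from a }k\text{-bit protocol},\ I(X;U)=0\}.\tag{2}$$
For each value of $R$ there are at most $2^k$ transcripts, and the inputs producing a given transcript form a product set.

## III. Relation Between the Problems

**Proposition 1.** *For every $P_{XY}$, $\epsilon\ge0$ and $k\geq 0$,*
$$g_\epsilon=h^1_\epsilon\le h^2_\epsilon\le\dots\le h^{|\mathcal X|}_\epsilon=h_\epsilon\le H(Y|X)+\epsilon,\qquad g_0\le\tilde h^k\le h_0^{2^k}.$$

*Proof.* A constant answer gives the Markov chain $X-Y-U$, and the answer $A=X$ gives every kernel $P_{U|XY}$. A transcript is an answer with at most $2^k$ values. Finally, as in [1], $I(Y;U)\le I(X;U)+H(Y|X)$. ∎

## IV. Main Results

Throughout, we use the following parameters of the source:
$$\delta=\frac1{H(Y)+2},\qquad K=\frac{192}{\delta^{2}}\log\frac{16|\mathcal X|}{\delta},\qquad \Gamma=4\log(H(Y)+2)+\log\log(2|\mathcal X|)+12.$$

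### A. Privacy-utility trade-off with one question

Our mechanisms disclose a vector with one score for each letter of $\mathcal Y$, in which the score of the true letter has been raised. Let
$$\mathcal T=\prod_{y\in\mathcal Y}\{0,1,\dots,\lfloor s_0(y)\rfloor\},\qquad \Sigma(t)=\sum_yP_Y(y)e^{t_y}\quad(t\in\mathcal T).$$
Suppose that $U$ takes values in $\mathcal T$. We bound $H(Y|U)$ by the cross-entropy with the kernel $P_Y(y)e^{t_y}/\Sigma(t)$ and apply Jensen's inequality. This gives
$$I(Y;U)\ge\mathbb E[U_Y]-\log\mathbb E[\Sigma(U)].\tag{3}$$

A *level table* is an integer-valued function $j$ with $0\le j(x,y)\le s_0(y)$. A pair $(x,y)$ is *safe* if $j(x,y)=0$ or $W(y|x)e^{j(x,y)}\le1/K$. The next lemma shows that raising the scores of safe pairs barely changes the distribution of the score vector, for all $x$ simultaneously.

**Lemma 1.** *For every level table there is a distribution $\mu$ on $\mathcal T$ with the following properties. The laws $\mu_{y,i}=\mu(\cdot\,|\,T_y\ge i)$, $0\le i\le\lfloor s_0(y)\rfloor$, are well defined, and their densities $\rho_{y,i}=d\mu_{y,i}/d\mu$ satisfy:*

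*(a) For every $x$, the function*
$$f_x=\sum_{y:\,(x,y)\text{ safe}}W(y|x)\,(\rho_{y,j(x,y)}-1)$$
*has $\mathbb E_\mu f_x=0$, and $|f_x|\le\delta/2$ on the support of $\mu$.*

*(b) $\rho_{y,i}\le2e^i$, and $\mathbb E_{\mu_{y,i}}[\rho_{y',i'}]\le2$ whenever $y'\ne y$.*

*(c) $\mathbb E_{\mu_{y,i}}[\Sigma]\le\frac43(H(Y)+2)$. This includes the case $\mu_{y,0}=\mu$.*

*Proof.* See Appendix A. ∎

The heights to which the scores are raised are chosen by a quantization problem.

**Definition 1.** An *$m$-level quantizer* is an RV $Q=q(X,Y,R)$, where $R$ is a seed, $0\le q(x,y,r)\le s_0(y)$, and $q(\cdot,y,r)$ takes at most $m$ values for each $(y,r)$. Let
$$\Phi^m_\epsilon(P_{XY})=\sup\{\mathbb E[Q]:\ Q\text{ is an }m\text{-level quantizer},\ \mathbb E(Q-S)^+\le\epsilon\}.$$

For $\epsilon=0$ the constraint says that $Q\le S$ almost surely. The problem then splits into one scalar problem for each $y$:
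$$\Phi^m_0(P_{XY})=\sum_yP_Y(y)\max_{\Lambda\subset[0,\infty),\ |\Lambda|\le m}\mathbb E\big[\lfloor\min\{S,s_0(y)\}\rfloor_\Lambda\,\big|\,Y=y\big].\tag{4}$$

**Theorem 1.** *For every $P_{XY}$ on finite alphabets, every $m\ge2$ and every $\epsilon\ge0$,*
$$\Phi^m_\epsilon-\Gamma\ \le\ h^m_\epsilon\ \le\ \Phi^m_\epsilon+\log(H(Y)+2)+3.\tag{5}$$
*The upper bound also holds for $m=1$. Moreover, for $\epsilon>0$,*
$$g_\epsilon\ge\Phi^1_\epsilon-2\log(H(Y)+2)-\big(\log\tfrac1\epsilon\big)^+-2.\tag{6}$$

*Proof.* See Appendix A. ∎

**Remark 2.** The lower bound in (5) does not deteriorate as $\epsilon\to0$. This is the effect of the second answer: for $m=1$ and $\epsilon=0$ the bound can fail by a constant fraction of $H(Y)$, as Example 1 shows. The constants are not optimized, and (5) is intended for sources of large entropy.

**Remark 3.** The construction builds on known ideas. Independent random scores underlie the Poisson functional representation [7]. Lemma 1 is a soft covering statement in the spirit of [13], and the leakage is bounded by the Jensen argument of [14]. Removing a small error by mixing in a correcting distribution is standard in exact synthesis [15]. That a choice between two samples can realize any density close to one is used in [16].

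### Special case: memoryless sources

Let $P^n_{XY}$ denote $n$ independent copies of $(X,Y)$, and let $V=\mathbb E[\mathrm{Var}(S|Y)]$. The source is *non-singular* if $V>0$. In the next theorem $\epsilon$ bounds the total leakage $I(X^n;U)$.

**Theorem 2.** *Fix $m\ge1$ and $\epsilon\ge0$ with $(m,\epsilon)\neq(1,0)$. Let $k=m-1$ if $\epsilon=0$, and $k=m$ if $\epsilon>0$. If $V>0$, then*
$$h^m_\epsilon(P^n_{XY})=nH(Y|X)-(1+o(1))\sqrt{nV\log^{(k)}n}.$$
*If $V=0$, then $h^m_\epsilon(P^n_{XY})=nH(Y|X)+O(\log n)$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *If $V>0$ and $\epsilon>0$ is fixed, then both $g_\epsilon(P^n_{XY})$ and $h^2_0(P^n_{XY})$ equal $nH(Y|X)-(1+o(1))\sqrt{nV\log n}$.*

Hence, to second order, one yes/no question under perfect privacy is worth as much as a fixed positive leakage without access.

**Remark 4.** The order of the error in (5) cannot be improved uniformly in $m$. Since $v^+\le e^v$ and $\mathbb E\,e^{S-s_0(Y)}\le1$,
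$$\mathbb E\min\{S,s_0(Y)\}\ge H(Y|X)-1.\tag{7}$$
So (4) gives $\Phi_0^{|\mathcal X|^n}(P^n_{XY})\ge nH(Y|X)-1$. On the other hand, $h_0(P^n_{XY})=nH(Y|X)-(\frac12+o(1))\log n$ when $V>0$ [8], [10], [11].

### B. Worst-case loss from limited access

For $t\ge0$, let $\nu(t)$ be the expected number of independent uniform RVs on $[0,1]$ needed for their sum to exceed $t$. Let $\nu(t)=0$ for $t<0$. The function $\nu$ is continuous and strictly increasing on $[0,\infty)$, and conditioning on the first summand gives
$$\nu(t)=1+\int_{t-1}^t\nu(w)\,dw,\qquad t\ge0.\tag{8}$$
Put $c_m=1/\nu(m-1)$. Then $c_2=1/e$ and $c_3=1/(e^2-e)$. Wald's identity gives $2t\le\nu(t)\le2t+2$, so $\frac1{2m}\le c_m\le\frac1{2m-2}$.

**Lemma 2.** *Let $m\ge2$. Call $\Lambda\subset[0,\infty)$ admissible if $0\in\Lambda$ and $|\Lambda|\le m$.*

*(a) There is a random admissible $\Lambda$ with $\mathbb E\lfloor v\rfloor_\Lambda\ge v-c_m$ for every $v\in[0,1]$.*

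*(b) There is an RV $\Theta\in[0,1]$ with $\mathbb E\lfloor\Theta\rfloor_\Lambda\le\mathbb E\Theta-c_m$ for every admissible $\Lambda$.*

*Proof.* See Appendix C. ∎

For $m=2$, Lemma 2 is the minimax regret bound for a posted price of Bergemann and Schlag [17].

**Theorem 3.** *Let $m\ge2$. For every $P_{XY}$ and every $0\le\epsilon\le I(X;Y)$,*
$$h^m_\epsilon\ \ge\ H(Y|X)+\epsilon-c_mH(Y)-\Gamma-1.\tag{9}$$
*Conversely, for every $b\ge2$ there is a source with $X$ and $Y$ each uniform on $\{0,1\}^b$ such that*
$$h_0-h^m_0\ \ge\ c_mH(Y)-O(\log b).$$

*Proof.* See Appendix C. ∎

**Corollary 2.** *For every fixed $m\ge2$,*
$$\lim_{N\to\infty}\ \frac1{\log N}\ \sup_{P_{XY}:\ |\mathcal X|,|\mathcal Y|\le N}\ \sup_{\epsilon\ge0}\ (h_\epsilon-h^m_\epsilon)=c_m.$$
*Furthermore, $h_\epsilon-h^m_\epsilon\le\Gamma+2$ for all $\epsilon\geq0$ whenever $m\ge H(Y)+2$.*

*Proof.* For $\epsilon\ge I(X;Y)$ both utilities equal $H(Y)$. For smaller $\epsilon$, combine Theorem 3 with Proposition 1 and $c_m\le1/(2m-2)$. ∎

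Thus about $\log_2H(Y)$ yes/no questions replace direct access, up to a doubly logarithmic loss.

### C. Privacy-utility trade-off with a short conversation

Let
$$\tau(P_{XY})=\min_\pi\ \sum_{x,y}\pi(x,y)\log\frac1{W(y|x)},$$
where $\pi$ ranges over all couplings of $P_X$ and $P_Y$.

**Theorem 4.** *Suppose that $P_{XY}(x,y)>0$ for all $(x,y)$. If $1\le k_n=o(n)$, then*
$$\lim_{n\to\infty}\frac1n\,\tilde h^{k_n}(P^n_{XY})=\tau(P_{XY}).$$
*The limit is attained by protocols in which the curator sends one bit and the agent sends nothing.*

*Proof.* See Appendix D. The converse adapts the blowing-up argument used by Shalaby and Papamarcou for zero-rate hypothesis testing [18]. ∎

**Remark 5.** If $P_{XY}$ has full support and $X,Y$ are dependent, then $0<\tau<H(Y|X)$. Positivity holds because $s>0$. For the other inequality, note that $P_{XY}$ lies in the relative interior of the set of couplings. The linear cost equals $H(Y|X)$ at $P_{XY}$ and is at least $H(Y)$ at $P_XP_Y$. It is therefore not constant, and $P_{XY}$ is not a minimizer. Extremal cross-entropies over couplings also occur in exact channel synthesis [15].

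**Example 1 (Binary Symmetric Channel).** Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $\theta\in(0,\frac12)$, independently of $X$. Then $H(Y|X)$ is the binary entropy $h_b(\theta)$, and
$$V=\theta(1-\theta)\log^2\frac{1-\theta}\theta,\qquad \tau=\log\frac1{1-\theta}.$$
The optimal utilities for $n$ samples under perfect privacy are as follows.

| Access to $X^n$ | Optimal utility |
|---|---|
| None [3] | $0$ |
| Conversation of $1$ to $o(n)$ bits | $n\log\frac1{1-\theta}+o(n)$ |
| One yes/no question | $nh_b(\theta)-(1+o(1))\sqrt{nV\log n}$ |
| Two yes/no questions | $nh_b(\theta)-(1+o(1))\sqrt{nV\log\log\log n}$ |
| Direct [10], [11] | $nh_b(\theta)-(\frac12+o(1))\log n$ |

Here $\Phi^1_0(P^n_{XY})=n\log\frac1{1-\theta}$ while $g_0(P^n_{XY})=0$, so the condition $m\ge2$ in (5) is necessary.

## V. Conclusion

We have studied the privacy-utility trade-off between the two extremes of no access and direct access to the private data. Once the agent may ask a question with at least two answers, the trade-off is a scalar quantization problem up to a doubly logarithmic term. For memoryless sources, one yes/no question already gives the full rate $H(Y|X)$ under perfect privacy. For dependent full-support sources, this rate still requires a linear amount of communication, but all except one bit of it can flow from the agent to the curator. The trade-off at positive communication rates, and Theorem 4 without full support, are left open.

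## Appendix A

### Proofs for *Privacy-utility trade-off with one question*

In this appendix $H=H(Y)$.

***Proof of Lemma 1:*** Let $\eta=\delta/8\le1/16$. Then $K=3\eta^{-2}\log(2|\mathcal X|/\eta)$ and $1/K\le\eta$. Let $\mu_0$ be the product distribution on $\mathcal T$ with $\mu_0(T_y\ge i)=e^{-i}$ for $0\le i\le\lfloor s_0(y)\rfloor$. Define
$$F_x(t)=\sum_{y:\,(x,y)\text{ safe}}W(y|x)e^{j(x,y)}\mathbf 1\{t_y\ge j(x,y)\},\qquad w_x=\sum_{y:\,(x,y)\text{ safe}}W(y|x).$$
Under $\mu_0$, $F_x$ is a sum of independent terms and has mean $w_x\le1$. Each term is either constant or lies in $[0,1/K]$, so the variance of $F_x$ is at most $1/K$. Bernstein's inequality and the union bound give
$$\mu_0\big(\exists x:\ |F_x-w_x|>\eta\big)\le2|\mathcal X|e^{-K\eta^2/3}=\eta.$$

Let $G=\{t:|F_x(t)-w_x|\le2\eta\text{ for all }x\}$. Overwriting one coordinate of $t$ changes each $F_x$ by at most $1/K\le\eta$. Hence $\mu_0(G|T_y=i)\ge1-\eta$ for all $y$ and $i$. The same bound follows for $\mu_0(G|T_y\ge i)$ and for $\mu_0(G)$.

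Put $\mu=\mu_0(\cdot|G)$. Then
$$\rho_{y,i}(t)=\kappa_{y,i}\,e^i\,\mathbf 1\{t_y\ge i\},\qquad \kappa_{y,i}=\frac{\mu_0(G)}{\mu_0(G|T_y\ge i)}\in\Big[1-\eta,\frac1{1-\eta}\Big].$$
On $G$ we therefore have
$$|f_x|\le|F_x-w_x|+\frac\eta{1-\eta}F_x\le2\eta+\frac{\eta(1+2\eta)}{1-\eta}\le4\eta=\frac\delta2 .$$
Each density has mean one under $\mu$, so $\mathbb E_\mu f_x=0$. This proves (a) and the first part of (b).

Next, $\mu_{y,i}\le(1-\eta)^{-1}\mu_0(\cdot|T_y\ge i)$ pointwise, and this conditioning of $\mu_0$ does not affect the other coordinates. Hence $\mathbb E_{\mu_{y,i}}[\rho_{y',i'}]\le(1-\eta)^{-2}\le2$ for $y'\ne y$, which completes (b). Finally,
$$P_Y(y)e^{t_y}\le1,\qquad \mathbb E_{\mu_0}[e^{T_{y'}}]\le s_0(y')+1.\tag{10}$$
We use the first bound for the term $y$ of $\Sigma$ and the second for the other terms. This gives $\mathbb E_{\mu_{y,i}}[\Sigma]\le1+(H+1)/(1-\eta)$, which implies (c). ∎

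***Proof of the lower bound in (5):*** Let $Q=q(X,Y,R)$ be feasible for $\Phi^m_\epsilon$. Define the random level table
$$j(x,y)=\big\lfloor(q(x,y,R)-\log K-2)^+\big\rfloor.$$
There are finitely many tables, and the table is independent of $(X,Y)$. The agent discloses it together with a score vector $U$. Both mutual informations are then averages over the table, so we condition on it and take $\mu$ and $f_x$ from Lemma 1.

The agent uses one of two modes, chosen independently of $(X,Y)$. The mode is not disclosed.

* With probability $1-\delta$, it asks for $j(X,Y)$ and draws $U\sim\mu_{Y,j(X,Y)}$. This question has at most $m$ answers.
* With probability $\delta$, it draws $T,T'\sim\mu$ independently and asks which of them to disclose. The answer is "$T$" with probability
$$\frac12+\frac{1-\delta}{2\delta}\big(f_X(T')-f_X(T)\big).$$
This number lies in $[0,1]$ by Lemma 1(a), and the question has two answers.

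All of this randomness is included in the seed, so we have an $m$-answer mechanism.

*Leakage.* Fix $X=x$. Since $\mathbb E_\mu f_x=0$, the output of the second mode has density $1-\frac{1-\delta}\delta f_x\le\frac32$ with respect to $\mu$. The output of the first mode has density
$$1+f_x+\sum_{y\in\mathcal N_x}W(y|x)(\rho_{y,j(x,y)}-1),$$
where $\mathcal N_x$ is the set of $y$ for which $(x,y)$ is not safe. In the mixture of the two modes, $f_x$ cancels. With $v_y=(1-\delta)W(y|x)$, the density of $U$ given $X=x$ is
$$p_x=1-\sum_{y\in\mathcal N_x}v_y+\sum_{y\in\mathcal N_x}v_y\,\rho_{y,j(x,y)}.$$
Consequently,
$$\begin{aligned}D(P_{U|X=x}\|\mu)&=\Big(1-\sum_{y\in\mathcal N_x}v_y\Big)\mathbb E_\mu[\log p_x]+\sum_{y\in\mathcal N_x}v_y\,\mathbb E_{\mu_{y,j(x,y)}}[\log p_x]\\&\le\sum_{y\in\mathcal N_x}W(y|x)\log\big(2+2W(y|x)e^{j(x,y)}\big),\end{aligned}$$
by Jensen's inequality, $\mathbb E_\mu p_x=1$ and Lemma 1(b).

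For $y\in\mathcal N_x$ put $z=q(x,y,R)-s(x,y)$. Since $j(x,y)\ge1$,
$$\frac1K<W(y|x)e^{j(x,y)}\le\frac{e^{z-2}}K.$$
Thus $z>2$, and $2+2W(y|x)e^{j(x,y)}\le4e^{z-2}\le e^z$. For each table, the leakage is at most the average of $D(P_{U|X=x}\|\mu)$ over $x$. The total leakage is therefore at most $\mathbb E(Q-S)^+\le\epsilon$.

*Utility.* By Lemma 1(c) and the density bound $\frac32$, we have $\mathbb E[\Sigma(U)]\le2(H+2)$ for every table. Moreover $\mathbb E[j(X,Y)]\le H$ and $\delta H\le1$, so
$$\mathbb E[U_Y]\ge(1-\delta)\mathbb E[j(X,Y)]\ge\mathbb E[Q]-\log K-4.$$
By (3), the utility is at least $\mathbb E[Q]-\log(2K(H+2))-4$. Since $K\le768(H+2)^3\log(2|\mathcal X|)$ and $\log1536<8$, this is at least $\mathbb E[Q]-\Gamma$. ∎

***Proof of (6):*** Let $Q=q(Y,R)$ be feasible for $\Phi_\epsilon^1$. Define $t$ by $e^{-t}=\delta\min\{\epsilon,1\}$, and let $j(y)=\lfloor(q(y,R)-t)^+\rfloor$. The agent discloses the table $j$ and $U\sim\mu_0(\cdot|T_Y\ge j(Y))$, where $\mu_0$ is the product distribution used above. No question is needed.

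Given the table and $X=x$, the density of $U$ with respect to $\mu_0$ is $\sum_yW(y|x)e^{j(y)}\mathbf 1\{t_y\ge j(y)\}$. Its mean under $\mu_0(\cdot|T_y\ge j(y))$ is $1+W(y|x)(e^{j(y)}-1)$. Jensen's inequality therefore bounds the leakage by
$$\mathbb E\log(1+e^{Q-S-t})\le\mathbb E(Q-S)^++e^{-t}\le(1+\delta)\epsilon.$$
By (3) and (10), the utility is at least $\mathbb E[Q]-t-1-\log(H+2)$. Erasing the output independently with probability $\delta$ brings the leakage below $\epsilon$ and lowers the utility by at most $\delta H\le1$. ∎

***Proof of the upper bound in (5):*** Consider an $m$-answer mechanism with $m\ge1$ and $I(X;U)\le\epsilon$. Let
$$\ell(y,u)=\log\frac{P_{U|Y}(u|y)}{P_U(u)}\le s_0(y),\tag{11}$$
with $\ell(y,u)=-\infty$ if $P_{YU}(y,u)=0$. Define
$$B=\log\frac{P_{U|X}(U|X)}{P_U(U)},\qquad J=\log\frac{P_{U|XY}(U|X,Y)}{P_{U|Y}(U|Y)}.$$
Since $P_{U|X}(u|x)\ge W(y|x)P_{U|XY}(u|x,y)$, we have $\ell(Y,U)-S\le B-J$ almost surely. Since $\mathbb E e^{-B}\le1$,
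$$\mathbb E(B-1)^+\le\mathbb E[B-1+e^{-B}]\le\epsilon.$$
Also $\mathbb E[e^{-J}|X,Y]\le1$. By Markov's inequality, the event $\mathcal B=\{J<\log\delta\}$ satisfies $\mathbb P(\mathcal B|X,Y)\le\delta$.

To each possible answer $i$ we attach the level
$$\lambda_i=\big(\ell(Y,u(Y,R,i))+\log\delta-1\big)^+\in[0,s_0(Y)].$$
These levels and their minimum $\lambda_{\min}$ are functions of $(Y,R)$. Outside $\mathcal B$ we have $(\lambda_A-S)^+\le(B-1)^+$, where we use $S\ge0$ when $\lambda_A=0$. Hence
$$\mathbb E\big[(\lambda_A-S)^+\mathbf 1_{\mathcal B^c}\big]\le\epsilon.\tag{12}$$

It remains to handle $\mathcal B$ without using an extra level. Add an independent uniform RV to the seed to break ties. We can then choose an event $\mathcal F$ determined by $(Y,R)$, and numbers $\theta_y$, such that $\mathbb P(\mathcal F|Y)=\delta$ and
$$\lambda_{\min}\ge\theta_Y\ \text{ on }\mathcal F,\qquad\lambda_{\min}\le\theta_Y\ \text{ on }\mathcal F^c.$$
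Define
$$Q=\begin{cases}0&\text{on }\mathcal F,\\ \lambda_{\min}&\text{on }\mathcal B\setminus\mathcal F,\\ \lambda_A&\text{otherwise.}\end{cases}$$
This is an $m$-level quantizer.

Condition on $(X,Y)=(x,y)$. The seed is independent of $(X,Y)$, so $\mathcal F$ still has probability $\delta$, while $\mathcal B$ has probability at most $\delta$. Thus $\mathbb P(\mathcal B\setminus\mathcal F)\le\mathbb P(\mathcal F\setminus\mathcal B)$, and
$$\mathbb E\big[(Q-S)^+\mathbf 1_{\mathcal B\setminus\mathcal F}\big]\le(\theta_y-s(x,y))^+\,\mathbb P(\mathcal F\setminus\mathcal B)\le\mathbb E\big[(\lambda_A-S)^+\mathbf 1_{\mathcal F\setminus\mathcal B}\big].$$
Averaging over $(x,y)$ and using (12) gives $\mathbb E(Q-S)^+\le\epsilon$. Finally,
$$\mathbb E[Q]\ge\mathbb E[\lambda_A]-\mathbb E[s_0(Y)\mathbf 1_{\mathcal F\cup\mathcal B}]\ge I(Y;U)+\log\delta-1-2\delta H\ge I(Y;U)-\log(H+2)-3.\qquad∎$$

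## Appendix B

### Proofs for *Memoryless sources*

***Proof of Theorem 2:*** For $P^n_{XY}$ all error terms in Theorem 1 are $O(\log n)$, so it is enough to evaluate $\Phi^m_\epsilon(P^n_{XY})$. Let $\bar s(y)=\mathbb E[S|Y=y]$ and
$$S_n=\sum_{i=1}^ns(X_i,Y_i),\qquad M_n=\sum_{i=1}^n\bar s(Y_i).$$
Then $\mathbb E M_n=nH(Y|X)$. Also $0\le M_n\le\sum_is_0(Y_i)$, because $s_0(y)-\bar s(y)=D(P_{X|Y=y}\|P_X)\ge0$.

If $V=0$, then $M_n=S_n$ almost surely, so $Q=M_n$ is a feasible one-level quantizer. Proposition 1 gives the matching upper bound.

Now assume $V>0$. Fix $\gamma\in(0,1)$, write $n_j=\log^{(j)}n$, and put
$$Z=\frac{M_n-S_n}{\sqrt{nV}}.$$

*Lower bound.* Let $z_j=(1+\gamma)\sqrt{n_j}$ for $1\le j\le k$, so that $1\le z_k<\dots<z_1$ for large $n$. The RV $Z$ is a standardized sum of bounded i.i.d. RVs. Hence $\log\mathbb Ee^{zZ}=z^2/2+O(z^3/\sqrt n)$ for $0\le z\le\sqrt n$, and
$$\max\big\{\mathbb P(Z>z_j),\ \mathbb E(Z-z_j)^+\big\}\le\mathbb Ee^{z_j(Z-z_j)}=e^{-z_j^2/2+o(1)}=O\big(n_{j-1}^{-1/2-\gamma}\big).\tag{13}$$
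Let $\hat Z$ be the smallest $z_j$ with $z_j\ge Z$, and let $\hat Z=z_1$ if $Z>z_1$. By (13),
$$\mathbb E\hat Z\le z_k+\sum_{j=2}^kz_{j-1}\mathbb P(Z>z_j)=z_k+o(1).$$
The $k$-level quantizer $Q=(M_n-\sqrt{nV}\hat Z)^+$ therefore satisfies
$$\mathbb EQ\ge nH(Y|X)-\sqrt{nV}\,(z_k+o(1)),\qquad \mathbb E(Q-S_n)^+\le\sqrt{nV}\,\mathbb E(Z-z_1)^+=O(n^{-\gamma}).$$
If $\epsilon>0$, it is feasible for large $n$. If $\epsilon=0$, we use one more level and set $Q=0$ on $\{Z>z_1\}$. Then $Q\le S_n$, and $\mathbb EQ$ decreases by at most $O(n)\mathbb P(Z>z_1)=o(\sqrt n)$.

*Upper bound.* Let $Q$ be any feasible $m$-level quantizer, and now put $\hat Z=(M_n-Q)/\sqrt{nV}$. Then $\mathbb E(Z-\hat Z)^+\le\epsilon/\sqrt{nV}$.

Let $d(y)=\bar s(y)-\min_xs(x,y)$ and $\bar d=\mathbb E\,d(Y)$. Since $V>0$, we have $\bar d>0$. Call $y^n$ *typical* if
$$|\mathrm{Var}(Z|Y^n=y^n)-1|\le n^{-1/4}\quad\text{and}\quad\sum_id(y_i)\ge n\bar d/2.$$
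By Chebyshev's inequality, $Y^n$ is typical with probability $1-o(1)$. Set
$$b_0=\frac{\bar d\sqrt n}{2\sqrt V},\qquad b_j=(1-\gamma)\sqrt{n_j}\quad(1\le j\le k),$$
and define
$$C=\hat Z+(1+b_0)(Z-\hat Z)^+=Z+(\hat Z-Z)^++b_0(Z-\hat Z)^+.$$
The first expression gives $\mathbb EC\le\mathbb E\hat Z+O(1)$. The second gives $\mathbb E[C|Y^n,R]\ge0$, because $\mathbb E[Z|Y^n,R]=0$.

Condition on a typical $y^n$ and on the seed. Then at most $k$ values of $\hat Z$ are smaller than $b_0$. For $\epsilon>0$ this holds because $m=k$. For $\epsilon=0$ it holds for almost every seed, because $\hat Z\ge Z$ almost surely and $Z\ge b_0$ has positive conditional probability. Consequently, one of the $k+1$ intervals
$$(-\infty,b_k),\quad[b_k,b_{k-1}),\quad\dots,\quad[b_1,b_0)$$
contains no value of $\hat Z$.

If it is the first interval, then $C\ge\hat Z\ge b_k$.

Suppose instead that it is $[b_j,b_{j-1})$, and consider the event $\{b_j+1\le Z\le b_j+2\}$. On this event either $\hat Z\ge b_{j-1}$ or $Z-\hat Z\ge1$. In both cases $C-Z\ge b_{j-1}/2$ for large $n$. Given $y^n$, the summands of $Z$ are independent and bounded by $O(n^{-1/2})$. By the Berry–Esseen theorem, the conditional probability of the event is at least
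$$e^{-(1+o(1))b_j^2/2}-O(n^{-1/2})\ge n_{j-1}^{-(1-\gamma)/2}$$
for large $n$, uniformly over typical $y^n$. Since $C\geq Z$ everywhere, the conditional mean of $C$ is at least a constant times $n_{j-1}^{\gamma/2}\geq n_{k-1}^{\gamma/2}$. This exceeds $b_k$ for large $n$.

In all cases, $\mathbb E\hat Z\ge(1-o(1))b_k-O(1)$, uniformly in $Q$. Since $\mathbb EQ=nH(Y|X)-\sqrt{nV}\,\mathbb E\hat Z$, letting $\gamma\to0$ in both bounds completes the proof. ∎

## Appendix C

### Proofs for *Worst-case loss from limited access*

***Proof of Lemma 2:*** Write $k=m-1$, $c=c_m$ and $\sigma=c\nu$. The function $\sigma$ vanishes on $(-\infty,0)$, jumps to $c$ at $0$, and increases continuously to $1$ at $k$. By (8), $\sigma'(t)=\sigma(t)-\sigma(t-1)$ for non-integer $t>0$.

(a) Let $\xi$ be uniform on $[0,1)$, and put
$$\Lambda_\xi=\{\sigma(\xi+i-1):\ i=0,\dots,k\}.$$
This set is admissible. If $v=\sigma(t)$ with $t\in[0,k]$, then $\lfloor v\rfloor_{\Lambda_\xi}=\sigma(t')$ with $t'$ uniform on $(t-1,t]$. By (8),
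$$\mathbb E\lfloor v\rfloor_{\Lambda_\xi}=v-c\qquad\text{for all }v\in[c,1].\tag{14}$$
For $v<c$ the claim is trivial.

(b) Let $\bar\sigma(t)=\sigma(k-t)$. Define $\Theta\in[c,1]$ by $\mathbb P(\Theta\ge\sigma(t))=\bar\sigma(t)$ for $t\in[0,k]$. We show that every $\Lambda_\xi$ maximizes $\mathbb E\lfloor\Theta\rfloor_\Lambda$ among admissible sets. Averaging over $\xi$ and using (14) then shows that the maximum is $\mathbb E\Theta-c$.

Moving each non-zero point of $\Lambda$ to the nearest point of $[c,1]$ cannot decrease $\lfloor\Theta\rfloor_\Lambda$, and neither can adding points. We may thus assume that $\Lambda=\{\sigma(t_0),\dots,\sigma(t_k)\}$ with $t_0<0\le t_1\le\dots\le t_k\le k$. Then
$$\mathbb E\lfloor\Theta\rfloor_\Lambda=\sum_{i=1}^k\big(\sigma(t_i)-\sigma(t_{i-1})\big)\bar\sigma(t_i).$$
Let $\Psi(t)=\int_{(-\infty,t]}\bar\sigma(w+1)\,d\sigma(w)$, where the Stieltjes integral includes the atom at $0$. For $t\in[0,k]$ and $t'\le t$,
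$$\big(\sigma(t)-\sigma(t')\big)\bar\sigma(t)-\Psi(t)+\Psi(t')=\int_{(t',t]}\big(\bar\sigma(t)-\bar\sigma(w+1)\big)d\sigma(w).\tag{15}$$
The integrand is non-negative for $w\ge t-1$ and non-positive for $w\le t-1$. So (15) is largest at $t'=t-1$, where it equals
$$\Delta(t)=\big(\sigma(t)-\sigma(t-1)\big)\bar\sigma(t)-\Psi(t)+\Psi(t-1).$$
The function $\Delta$ is continuous on $[0,k]$, since its two jumps at $t=1$ cancel. At non-integer $t$,
$$\Delta'(t)=\sigma'(t)\big(\bar\sigma(t)+\bar\sigma'(t)-\bar\sigma(t+1)\big)=0.$$
Hence $\Delta$ is a constant. Summing (15) over the pairs $(t_{i-1},t_i)$ gives
$$\mathbb E\lfloor\Theta\rfloor_\Lambda\le k\Delta+\Psi(t_k)\le k\Delta+\Psi(k).$$
For $t_i=\xi+i-1$ both inequalities are equalities, the second because $\Psi$ is constant on $[k-1,k]$. ∎

***Proof of Theorem 3:*** For each $y$, scale the random set of Lemma 2(a) by $s_0(y)$. By (4) and (7),
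$$\Phi^m_0\ge H(Y|X)-1-c_mH(Y).$$
Theorem 1 now gives (9) for $\epsilon=0$.

For $0<\epsilon\le I(X;Y)$, disclose $Y$ with probability $\epsilon/I(X;Y)$. Otherwise run a perfectly private mechanism of utility $u_0\le H(Y|X)$. Also disclose which case occurred. The leakage is $\epsilon$, and the utility is
$$u_0+\frac{\epsilon}{I(X;Y)}\,(H(Y)-u_0)\ge u_0+\epsilon.$$
This proves (9).

For the converse, take $\Theta$ from Lemma 2(b), and let $D\in\{0,\dots,b\}$ have the distribution
$$P_D(i)=\Big(1-\frac1b\Big)\mathbb P(\lfloor b\Theta\rfloor=i)+\frac1{b(b+1)}.$$
Given $D$, let $N$ be uniform among the $b$-bit strings whose last non-zero bit is in position $D$, with $N=0$ if $D=0$. Let $X$ be uniform and independent of $N$, and let $Y=X\oplus N$. Then $Y$ is uniform and independent of $N$.

We have $S=(D-1)^+\log2-\log P_D(D)$. With $\kappa=\log(b(b+1))$, this gives $|S-D\log2|\le\kappa$. Therefore
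$$H(Y|X)\ge H(Y)\,\mathbb E\Theta-O(\log b).$$

Let $Q\le S$ be an $m$-level quantizer. Given $(Y,R)$, the RV $Q'=(Q-\kappa)^+/H(Y)$ takes at most $m$ values and satisfies $Q'\le D/b$. One of its values is $0$, because $P_D(0)>0$. Its range $\Lambda$ is thus admissible, and the conditional mean of $Q'$ is at most
$$\mathbb E\lfloor D/b\rfloor_\Lambda\le\mathbb E\lfloor\Theta\rfloor_\Lambda+\frac1b\le\mathbb E\Theta-c_m+\frac1b.$$
By Theorem 1, $h^m_0\le H(Y|X)-c_mH(Y)+O(\log b)$. On the other hand, Theorem 1 with $2^b$ answers, together with (4) and (7), gives $h_0\ge H(Y|X)-O(\log b)$. ∎

## Appendix D

### Proofs for *Privacy-utility trade-off with a short conversation*

In this appendix $\mathbf x,\mathbf y$ are sequences of length $n$. The quantities $\delta$ and $K$, and the functions $W,s,s_0$ of sequences, refer to $P^n_{XY}$. In particular, $\delta\to 0$ unless $Y$ is constant, and $K$ is bounded by a polynomial in $n$.

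***Proof of Theorem 4, achievability:*** We may assume $\tau>0$. Fix $0<\gamma<\tau/3$. By linear programming duality there are functions $\alpha$ and $\beta$ with
$$\alpha(x)+\beta(y)\le s(x,y),\qquad\mathbb E\alpha(X)=0,\qquad\mathbb E\beta(Y)=\tau.$$
Define
$$\mathcal A=\Big\{\mathbf x:\sum_i\alpha(x_i)\ge-n\gamma\Big\},\qquad\mathcal B=\Big\{\mathbf y:\sum_i\beta(y_i)\ge n(\tau-\gamma),\ s_0(\mathbf y)\ge n(\tau-\gamma)\Big\}.$$
Since $\tau\le H(Y)$, both sets have probability $1-o(1)$.

Let $j(\mathbf y)=\lfloor n(\tau-3\gamma)\rfloor\mathbf 1\{\mathbf y\in\mathcal B\}$, and apply Lemma 1 to the level table $j(\mathbf y)\mathbf 1\{\mathbf x\in\mathcal A\}$. On $\mathcal A\times\mathcal B$ we have $W(\mathbf y|\mathbf x)e^{j(\mathbf y)}\le e^{-n\gamma}$. So all pairs are safe for large $n$.

The seed contains a sample $T\sim\mu$. If $\mathbf x\notin\mathcal A$, the curator sends the bit $1$. If $\mathbf x\in\mathcal A$, it sends $1$ with probability
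$$\delta-(1-\delta)f_{\mathbf x}(T)\in[0,1].$$
On receiving $1$, the agent discloses $T$. On receiving $0$, it discloses a fresh sample from $\mu_{\mathbf y,j(\mathbf y)}$.

For $\mathbf x\notin\mathcal A$ the output has law $\mu$. For $\mathbf x\in\mathcal A$ the bit is $0$ with probability $1-\delta$, independently of $Y^n$. The density of the output with respect to $\mu$ is then
$$\big(\delta-(1-\delta)f_{\mathbf x}\big)+(1-\delta)(1+f_{\mathbf x})=1.$$
Hence $U\sim\mu$ is independent of $X^n$. By (3) and Lemma 1(c),
$$I(Y^n;U)\ge(1-\delta)P^n_{XY}(\mathcal A\times\mathcal B)\lfloor n(\tau-3\gamma)\rfloor-O(\log n)=n(\tau-3\gamma)-o(n).\qquad∎$$

***Proof of Theorem 4, converse:*** Suppose that for some $\gamma>0$ and infinitely many $n$ there is a $k_n$-bit protocol with $I(X^n;U)=0$ and $I(Y^n;U)\ge n(\tau+4\gamma)$. By mixing an optimal coupling with $P_{XY}$, choose a coupling $\pi$ of full support with $\mathbb E_\pi s\le\tau+\gamma$.

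Let $\ell$ be as in (11). Let $\mathcal E$ be the set of triples $(\mathbf x,\mathbf y,r)$ on which the output $u$ of the protocol satisfies $\ell(\mathbf y,u)\ge n(\tau+3\gamma)$. We estimate $(\pi^n\times P_R)(\mathcal E)$ in two ways.

First, perfect privacy gives $W(\mathbf y|\mathbf x)P_{U|X^nY^n}(u|\mathbf x,\mathbf y)\le P_U(u)$ for all inputs. Therefore
$$\mathbb E\big[e^{\ell(\mathbf y,U)}\,\big|\,\mathbf x,\mathbf y\big]\le e^{s(\mathbf x,\mathbf y)}.$$
The inequalities of Markov and Hoeffding give
$$(\pi^n\times P_R)(\mathcal E)\le e^{-n\gamma}+\pi^n\big(s(\mathbf x,\mathbf y)>n(\tau+2\gamma)\big)=e^{-\Omega(n)}.\tag{16}$$

Second, $\ell\le n\max_ys_0(y)$, and the mean of $\ell(Y^n,U)$ is at least $n(\tau+4\gamma)$. So $(P^n_{XY}\times P_R)(\mathcal E)\ge p$ for a constant $p>0$. For a set of seeds of probability at least $p/2$, the section $\mathcal E_r$ then has $P^n_{XY}$-probability at least $p/2$.

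Fix such a seed $r$. Given the transcript, membership in $\mathcal E_r$ depends only on $\mathbf y$. Hence $\mathcal E_r$ is a union of at most $2^{k_n}$ product sets. One of them, say $\mathcal C\times\mathcal D$, has probability at least $p_n=p2^{-k_n-1}$. In particular, $P^n_X(\mathcal C)\ge p_n$ and $P^n_Y(\mathcal D)\ge p_n$.

We use the blowing-up lemma in the following form [19]. If a set has probability at least $p_n$ under a product measure, then its Hamming neighbourhood of radius
$$l=\sqrt{(n/2)\log(1/p_n)}+\sqrt n$$
has probability at least $1-e^{-2}>\frac34$. Here $l=o(n)$.

Since $\pi^n$ has marginals $P_X^n$ and $P_Y^n$, the product of the neighbourhoods of $\mathcal C$ and $\mathcal D$ has $\pi^n$-probability at least $\frac12$. Each of its points differs from a point of $\mathcal C\times\mathcal D$ in at most $2l$ positions. A Hamming ball of radius $2l$ in $(\mathcal X\times\mathcal Y)^n$ has $e^{o(n)}$ points, and $\pi^n$ varies on it by a factor $e^{o(n)}$ because $\pi$ has full support. Thus $\pi^n(\mathcal C\times\mathcal D)\ge e^{-o(n)}$, uniformly in $r$.

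It follows that $(\pi^n\times P_R)(\mathcal E)\ge e^{-o(n)}$, which contradicts (16). ∎
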